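# THE STEIN PHENOMENON IN LOCATION VECTOR PROBLEMS AND THE GEOMETRY OF THE LOSS

Claude

*Autonomous unpublished manuscript*

> A location vector $\theta\in R^p$, $p\ge3$, is to be estimated under the loss $L(\delta-\theta)$ from one observation with density $f(x-\theta)$. Call the Stein phenomenon *distribution free* for $L$ if the best invariant estimator is inadmissible for every continuous $f$ with exponentially decaying tails. For $L(x)=\sum|x_i|^q$, $1\le q<\infty$, this is shown to happen if and only if $q$ is an even integer and $p\ge q(q+1)/2$. In all other cases, including the sum of absolute errors in every dimension, the best invariant estimator is admissible for some smooth log-concave $f$. When $p=3$ and $L$ is a convex, strictly increasing, polynomially bounded function of a norm, the phenomenon is distribution free if and only if the norm is Euclidean. The proofs rest on a necessary and sufficient condition for admissibility, valid under regularity conditions whenever $E_0[\nabla L(X)X^t]$ has rank at least two.

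*AMS subject classifications.* Primary 62C15; Secondary 62C20, 62H12.

*Key words and phrases.* Admissibility, best invariant estimator, location vector, Stein phenomenon, critical dimension.

## 1. Introduction.

An observation $X$ has density $f(x-\theta)$ on $R^p$, $p\ge3$, and the whole vector $\theta$ is to be estimated with loss $L(\delta-\theta)$. The invariant estimators are $X+c$. After translating $f$, we may take the best one to be $\delta_0(X)=X$. Write $\Delta_\delta(\theta)$ for the risk of $\delta$ minus the constant risk of $\delta_0$.

Stein (1956) proved that $\delta_0$ is inadmissible for normal $f$ and squared error loss. James and Stein (1961) removed normality, and Brown (1966) obtained inadmissibility for a broad class of losses and densities. In one or two dimensions, $\delta_0$ is admissible under comparably general conditions (Brown (1966), Brown and Fox (1974)). The threshold $p=3$ has therefore come to be regarded as independent of the loss and the distribution. Later work, such as Berger (1976a), Brandwein and Strawderman (1980) and Shinozaki (1984), concentrated on finding usable improvements.

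Shrinkage arguments for general losses need some nondegeneracy of the matrix

$$M=E_0[\nabla L(X)X^t]. \tag{1.1}$$

In his theory of tail minimaxity, Berger (1976a, Assumption 4) requires $M$ to have positive eigenvalues. He interprets this as saying that all of $\theta$ is being estimated, and reports no practical exception. Matrices of low rank have been studied in problems where some coordinates are nuisance parameters; see Portnoy (1975), Berger (1976b, c, d) and the heuristics of Brown (1979).

This paper shows that $M$ can have low rank when all of $\theta$ is estimated under a standard convex loss, and that the Stein phenomenon can then disappear altogether. The deciding property is the following. The *plane condition* holds if there is a two-dimensional subspace $U$ such that

$$E_0[\nabla L(X)\mid Z]=0,\qquad Z=\text{the orthogonal projection of }X\text{ on }U^\perp. \tag{1.2}$$

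For convex $L$, this says that $\delta_0$ would remain best invariant if $\theta$ were known to lie in $U$. Under Euclidean loss that is impossible, since projecting $X$ on $U$ reduces the loss. In other geometries there need be no such projection. (Points that cannot be moved closer to every point of a given set are the "minimal points" of Beauzamy and Maurey (1977).)

Section 2 proves, under exponential moment and regularity conditions, that *if $M$ has rank at least two, then $\delta_0$ is admissible if and only if the plane condition holds*. Convexity of $L$ is not required. The rank hypothesis is automatic when $L$ is a function, with positive derivative, of a strictly convex norm.

Section 3 applies this criterion. Let $\mathscr F$ be the class of continuous densities with $f(x)\le Ke^{-b|x|}$ for some $K,b>0$. Say that the Stein phenomenon is *distribution free* for $L$ if, for every $f\in\mathscr F$, every best invariant estimator is inadmissible. The conclusions are these.

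(a) For $L(x)=\sum|x_i|^q$, $1\le q<\infty$, the phenomenon is distribution free exactly when $q$ is an even integer and $p\ge q(q+1)/2$. Stein's number 3 is thus the first term of the sequence $3,10,21,36,\dots$.

(b) For $L(x)=\sum\rho(x_i)$, with $\rho$ convex, coercive, polynomially bounded and not a polynomial, it is distribution free in no dimension. This covers absolute error, quantile loss and Huber's loss.

(c) For $p=3$ and $L$ a convex, strictly increasing, polynomially bounded function of a norm, it is distribution free exactly when the norm is Euclidean.

(d) For squares of smooth strictly convex norms in any dimension, a geometric condition is necessary and sufficient. It fails for an open dense set of these norms.

The closest earlier result is that of Berger (1976d). Under conditions on $f$ and $L$, he proves inadmissibility for estimating two coordinates of a three-dimensional location vector, a problem in which $M$ has rank two. Theorem 2 below treats every way in which (1.2) can fail at rank two, and this is what makes the threshold in (a) exact. Expanding the risk in terms of the moments of $\nabla L(X)$ is the method of Brown (1979) and Berger (1976a, b).

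The densities for which $\delta_0$ is shown to be admissible are special, and are concentrated near a plane. All results concern a single observation. No criterion is claimed when $M$ has rank less than two.

## 2. Theoretical results.

From now on $E$ means $E_0$, so that $X$ has density $f$ and the observation under $\theta$ is $\theta+X$. The Euclidean norm is $|x|$, a *plane* is a two-dimensional affine subspace, and $K$ denotes a constant whose value may change. Put $G=\nabla L(X)$, a column vector. Where $L$ is differentiable, define

$$B(x,c)=L(x+c)-L(x)-c\cdot\nabla L(x),\qquad B^*(x,r)=\sup_{|c|\le r}|B(x,c)|.$$

**ASSUMPTIONS.** The loss $L$ is nonnegative, continuous and differentiable almost everywhere. In the following, $\alpha$ and $\kappa$ are positive constants.

1. $E[e^{\alpha|X|}(1+L(X)+|G|)]<\infty$.
2. $E[e^{\alpha|X|}B^*(X,r)]\le Kr^2$ for $0\le r\le1$.
3. $EL(X+c)\ge EL(X)$ for all $c$.
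4. $EL(X+c)-EL(X)\ge\kappa\min(|c|^2,1)$ for all $c$. Also, either $L$ is bounded or $L(x)\to\infty$ as $|x|\to\infty$.

*Discussion of Assumptions.* Assumptions 1 and 2 hold if $X$ has an exponential moment and $L$ has continuous, polynomially bounded second derivatives. Assumption 3 says that $\delta_0$ is best invariant. Since

$$EL(X+c)-EL(X)=c\cdot EG+EB(X,c), \tag{2.1}$$

Assumptions 1 through 3 give $EG=0$. Assumption 4 says that the minimum is unique and nondegenerate. It is used only to prove admissibility.

Convex losses need no extra smoothness. Call $L\ge0$ *regular* if it is convex, is bounded by a polynomial, and tends to infinity with $|x|$. For regular $L$ and $f\in\mathscr F$, the function $EL(X+c)$ is continuous and tends to infinity with $|c|$, so a best invariant estimator exists.

**LEMMA 1.** *Let $L$ be regular and $f\in\mathscr F$.*

(a) *Assumptions 1 and 2 hold, and Assumption 3 is equivalent to $EG=0$.*

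(b) *Suppose that $EG=0$, that $\Omega=\{f>0\}$ is connected, and that no $v\ne0$ has $v\cdot\nabla L=0$ almost everywhere on $\Omega$. Then Assumption 4 holds.*

**PROOF.** (a) By convexity, the Lipschitz constant of $L$ on $\{|x|\le n\}$ is bounded by a polynomial in $n$. This gives Assumption 1 for small $\alpha$.

The function $B(x,\cdot)$ is convex and nonnegative. The ball of radius $r$ lies in the convex hull of the points $\pm he_i$, where $h=rp^{1/2}$. Hence

$$B^*(x,r)\le\sum_{i=1}^p[L(x+he_i)+L(x-he_i)-2L(x)].$$

For a convex function $u$ on the line,

$$u(s+h)+u(s-h)-2u(s)=\int(h-|\tau-s|)^+\,u''(d\tau).$$

The integral of this over a unit interval is at most $h^2$ times the increase of $u'$ over that interval enlarged by $h$ at each end. So the integral of $B^*(\cdot,r)$ over a unit cube in $\{|x|\le n\}$ is at most $r^2$ times a polynomial in $n$. Summing over cubes gives Assumption 2. The last assertion follows from (2.1), because $B\ge0$.

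(b) The distributional Hessian $\nabla^2L$ is a measure with values in the nonnegative definite matrices. Let $|v|=1$. If $v^t(\nabla^2L)v$ vanished on $\Omega$, so would $(\nabla^2L)v$. Then $v\cdot\nabla L$ would be almost everywhere constant on $\Omega$, and the constant would be $v\cdot EG=0$. This has been excluded.

Thus there is $u_v\in C_c^\infty$ with $0\le u_v\le f$ and $v^t(\int u_v\,d\nabla^2L)v>0$. By compactness of the sphere, some average $u$ of finitely many $u_v$ makes $\int u\,d\nabla^2L$ positive definite. This matrix is the Hessian at $c=0$ of the smooth function $\int B(x,c)u(x)\,dx$. That function vanishes at $0$ together with its gradient, and is at most $EB(X,c)$. So (2.1) is bounded below by a positive multiple of $|c|^2$ near zero. Convexity extends the bound to the form required. □

The first theorem is essentially a two-dimensional admissibility result, of the kind in James and Stein (1961) and Brown and Fox (1974). Its proof uses the method of Blyth (1951).

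**THEOREM 1.** *Suppose that Assumptions 1 through 4 and the plane condition hold. If $\Delta_\delta(\theta)\le0$ for all $\theta$, then $\delta=\delta_0$ almost everywhere. In particular, $\delta_0$ is admissible and is the unique minimax estimator.*

**PROOF.** We first show that there is $\varepsilon\in(0,\alpha/2]$ such that, for every random variable $\omega>0$ with $|\log\omega|\le\varepsilon|X|$ and every $c$,

$$E[\omega\{L(X+c)-L(X)\}]\ge\frac\kappa4\min(|c|^2,1)-\frac1\kappa|E[\omega G]|^2. \tag{2.2}$$

Let $|c|\le1$. Since $|\omega-1|\le\varepsilon|X|e^{\varepsilon|X|}\le K\varepsilon e^{\alpha|X|}$, Assumptions 2 and 4 give

$$E[\omega B(X,c)]\ge(\kappa-K\varepsilon)|c|^2\ge\kappa|c|^2/2$$

for small $\varepsilon$. Adding $c\cdot E[\omega G]$ and completing the square gives (2.2).

For $|c|\ge1$, we have $E[e^{\varepsilon|X|}L(X)]\to EL(X)$ as $\varepsilon\to0$, while

$$\liminf_{\varepsilon\to0}\ \inf_{|c|\ge1}E[e^{-\varepsilon|X|}L(X+c)]\ge EL(X)+\kappa.$$

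This is immediate for bounded $L$. If $L\to\infty$, it follows from Fatou's lemma along sequences $c_n$ that converge or tend to infinity. So for small $\varepsilon$ the left side of (2.2) is at least $\kappa/2$, and (2.2) is proved.

Write $x=(y,z)$ and $X=(Y,Z)$ according to $R^p=U\oplus U^\perp$. Put $\langle y\rangle=(1+|y|^2)^{1/2}$. For $0<b\le1$ with $b^2\le\varepsilon/2$, consider the integrable prior density

$$\pi_b(x)=\exp\{-b\langle y\rangle^b-\varepsilon|z|/2\}.$$

For fixed $x$, let $\omega_x=\pi_b(x-X)/\pi_b(x)$. This factors as $\omega_1\omega_2$, with $\omega_1$ depending on $Y$ and $\omega_2$ on $Z$. The gradient of $b\langle y\rangle^b$ has length at most $b^2\langle y\rangle^{b-1}\le b^2$, so $|\log\omega_x|\le\varepsilon|X|$. Since $\langle y\rangle\le\langle y-\tau Y\rangle(1+|Y|)$ for $0\le\tau\le1$, we also have

$$|\omega_1-1|\le b^2\langle y\rangle^{b-1}|Y|(1+|Y|)e^{b^2|Y|}.$$

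The plane condition gives $E[\omega_2G]=0$. Hence, by Assumption 1,

$$|E[\omega_xG]|=|E[(\omega_1-1)\omega_2G]|\le Kb^2\langle y\rangle^{b-1}.$$

Polar coordinates and the substitution $u=bs^b$ now give

$$\int\pi_b(x)|E[\omega_xG]|^2\,dx\le Kb^4\int_1^\infty s^{2b-1}e^{-bs^b}\,ds\le Kb\int_0^\infty ue^{-u}\,du=Kb. \tag{2.3}$$

Let $\delta(x)=x+\gamma(x)$ have $\Delta_\delta\le0$. By Fubini's theorem, (2.2) and (2.3),

$$
\begin{aligned}
0\ge\int\Delta_\delta(\theta)\pi_b(\theta)\,d\theta
&=\int\pi_b(x)E[\omega_x\{L(X+\gamma(x))-L(X)\}]\,dx\\
&\ge\frac\kappa4\int\pi_b(x)\min(|\gamma(x)|^2,1)\,dx-Kb.
\end{aligned}
$$

As $b\to0$, $\pi_b(x)\to e^{-\varepsilon|z|/2}$. Fatou's lemma shows that $\gamma=0$ almost everywhere. For a randomized estimator, average the same inequalities over the randomization. □

The converse needs an expansion of the risk in which the variables carry different weights. Fix an integer $k\ge1$. For $t\in R^3$ and a multi-index $\beta$, put

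$$D(t)=t_1^2+t_2^2+(1+t_3^2)^k,\qquad[\beta]=k\beta_1+k\beta_2+\beta_3.$$

We shall use smooth functions $g$ on $R^3$ such that

$$|\partial^\beta g|\le K_\beta D^{-(k+[\beta])/(2k)}\quad\text{for all }\beta. \tag{2.4}$$

**LEMMA 2.** *Let Assumptions 1 and 2 hold. Let $T_1,T_2,T_3$ be linear forms on $R^p$, and let $W_j=v_j\cdot G$ be finitely many variables with $E[W_jT_3(X)^i]=0$ for $0\le i<k$. Define the operators*

$$P_j=E[W_jT_1(X)]\,\partial_1+E[W_jT_2(X)]\,\partial_2+\frac1{k!}E[W_jT_3(X)^k]\,\partial_3^k.$$

*Suppose the functions $g_j$ satisfy (2.4) and $\sum_jP_jg_j\le-\eta/D$ for some $\eta>0$. Put $T^R=(R^{-k}T_1,R^{-k}T_2,R^{-1}T_3)$. Then, for large $R$ and small $\varepsilon>0$, the estimator*

$$\delta(x)=x+\gamma(x),\qquad\gamma(x)=\varepsilon R^{-k}\sum_jg_j(T^R(x))\,v_j,$$

*has $\Delta_\delta(\theta)<0$ for every $\theta$.*

**PROOF.** Take $R\ge1$, and put $s=T^R(\theta)$ and $S=T^R(X)$. Constants below do not depend on $\theta$, $R$ or $\varepsilon$. We have

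$$\Delta_\delta(\theta)=\varepsilon R^{-k}\sum_jE[W_jg_j(s+S)]+EB(X,\gamma(\theta+X)). \tag{2.5}$$

Clearly $|S^\beta|\le KR^{-[\beta]}|X|^{|\beta|}$. Also $D(t)^{1/(2k)}$ is comparable to $1+|t_1|^{1/k}+|t_2|^{1/k}+|t_3|$, so

$$D(s+\tau S)^{-1}\le K(1+|X|)^{2k}D(s)^{-1},\qquad0\le\tau\le1. \tag{2.6}$$

Expand $g_j(s+S)$ about $s$ through order $k$, with a remainder of order $k+1$. The terms are of three kinds.

- Terms with $[\beta]<k$ are multiples of $T_3(X)^i$, $i<k$. They contribute nothing to (2.5).
- Terms with $[\beta]=k$ contribute $R^{-k}P_jg_j(s)$ to $E[W_jg_j(s+S)]$.
- All other terms, including the remainder, have $[\beta]\ge k+1$. By (2.4) and (2.6), they are bounded by $KR^{-k-1}(1+|X|)^{3k+1}/D(s)$.

Therefore

$$\sum_jE[W_jg_j(s+S)]\le R^{-k}(-\eta+K/R)/D(s). \tag{2.7}$$

For small $\varepsilon$, (2.4) and (2.6) give

$$|\gamma(\theta+X)|\le\min\{1,r(1+|X|)^k\},\qquad r=K\varepsilon R^{-k}D(s)^{-1/2}.$$

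Applying Assumption 2 on each event $\{n-1\le|X|<n\}$ yields

$$E|B(X,\gamma(\theta+X))|\le Kr^2\sum_{n\ge1}e^{-\alpha(n-1)}(1+n)^{2k}\le K\varepsilon^2R^{-2k}/D(s). \tag{2.8}$$

By (2.5), (2.7) and (2.8),

$$\Delta_\delta(\theta)\le\varepsilon R^{-2k}(-\eta+K/R+K\varepsilon)/D(s),$$

which is negative for large $R$ and small $\varepsilon$. □

The next lemma is the main step. It shows that two first order directions suffice for an improvement, provided there is a coupling of any finite order to a third direction.

**LEMMA 3.** *For each $k\ge2$ there are $\mu>0$ and functions $g_1,g_2$ satisfying (2.4) such that*

$$(\partial_1+\mu\partial_3^k)g_1+\partial_2g_2\le-k!\,\mu^2/D. \tag{2.9}$$

**PROOF.** Introduce a fourth variable $t_0$, which will be set equal to 1 at the end. Put

$$\sigma=t_1^2+t_2^2,\qquad w=t_0^2+t_3^2,\qquad D=\sigma+w^k.$$

Let $\iota=1$ if $k=2$, and $\iota=0$ otherwise. Define

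$$H=\frac{1-wD^{-1/k}}\sigma,\qquad J=2\iota D^{-1/2}-\frac{t_3^k}D,\qquad g_1=-t_1H+\mu J,\qquad g_2=-t_2H.$$

Where $w>0$, we have $H=w^{-k}h(\sigma/w^k)$, and $h(u)=\{1-(1+u)^{-1/k}\}/u$ is analytic at $u=0$. So all these functions are smooth on $R^4\setminus\{0\}$.

Under the dilations $(t_0,t_1,t_2,t_3)\mapsto(\lambda t_0,\lambda^kt_1,\lambda^kt_2,\lambda t_3)$, the function $D$ is homogeneous of degree $2k$, and $\partial^\beta g_j$ is homogeneous of degree $-k-[\beta]$. This gives (2.4). It also reduces (2.9) to the compact set $\Sigma=\{D=1\}$.

We have

$$\partial_1(t_1H)+\partial_2(t_2H)=2\frac{\partial(\sigma H)}{\partial\sigma}=\frac2k\,wD^{-1-1/k}.$$

On $\Sigma$, the left side of (2.9) is therefore

$$-\frac2kw+\mu(\partial_1J-t_1\partial_3^kH)+\mu^2\partial_3^kJ. \tag{2.10}$$

Near the circle $\{w=0,\ \sigma=1\}$,

$$H=\sigma^{-1}-w\sigma^{-1-1/k}+w^{k+1}H_1,\qquad J=2\iota\sigma^{-1/2}-t_3^k\sigma^{-1}+w^kJ_1,$$

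with $H_1$ and $J_1$ smooth. Now $\partial_3^kw=2\iota$ and $t_3^k=O(w)$. Moreover $\partial_3^k$, applied to a smooth multiple of $w^k$, gives $O(w^{k/2})=O(w)$. Hence, near the circle,

$$-t_1\partial_3^kH=2\iota t_1\sigma^{-3/2}+O(w),\qquad\partial_1J=-2\iota t_1\sigma^{-3/2}+O(w),\qquad\partial_3^kJ=-k!/\sigma+O(w).$$

On $\Sigma$ we have $\sigma=1-w^k$, and $w$ is bounded away from zero outside any neighborhood of the circle. So on all of $\Sigma$,

$$|\partial_1J-t_1\partial_3^kH|\le Kw,\qquad|\partial_3^kJ+k!|\le Kw,$$

with $K$ independent of $\mu$. Thus (2.10) is at most $(-2/k+K\mu+K\mu^2)w-k!\,\mu^2$. Any small enough $\mu$ gives (2.9). □

**THEOREM 2.** *Suppose that Assumptions 1 through 3 hold, that $\operatorname{rank}M\ge2$, and that the plane condition fails. Then some estimator has $\Delta_\delta(\theta)<0$ for every $\theta$. In particular, this is so whenever Assumptions 1 through 3 hold and $\operatorname{rank}M\ge3$.*

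**PROOF.** Note that $E[(v\cdot G)(u\cdot X)]=v^tMu$. Condition (1.2) implies $U^\perp\subset\ker M$, so it fails if the rank is at least 3.

In that case choose $v_1,v_2,v_3$ with the vectors $M^tv_j$ linearly independent. Then choose linear forms $T_i$ with $E[W_jT_i(X)]$ equal to 1 for $i=j$ and 0 otherwise. Apply Lemma 2 with $k=1$ and the James–Stein functions $g_j=-t_j/(1+|t|^2)$. Their divergence is $-(3+|t|^2)/D^2\le-1/D$.

Now let the rank be 2, and take $U=(\ker M)^\perp$. Suppose that $E[G(u\cdot X)^k]=0$ for all $u\in\ker M$ and all $k\ge0$. By Assumption 1, the function $\tau\mapsto E[Ge^{i\tau u\cdot X}]$ is analytic in a strip about the real axis, so it would vanish identically. Uniqueness of Fourier transforms would give $E[G\mid Z]=0$, contrary to hypothesis.

Hence there is $u\in\ker M$ for which some $E[G(u\cdot X)^k]$ is nonzero. Fix this $u$, take the least such $k$, and put $T_3(x)=u\cdot x$. Since $EG=0$ and $Mu=0$, we have $k\ge2$. Let $\mu$ be as in Lemma 3, and put

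$$\varphi(v)=E[(v\cdot G)T_3(X)^k].$$

The kernels of $\varphi$ and $M^t$ are proper subspaces, so some $v_1$ lies outside both. Scale it so that $\varphi(v_1)=k!\,\mu$. Choose $v_2$ with $M^tv_2$ independent of $M^tv_1$, and subtract a multiple of $v_1$ to make $\varphi(v_2)=0$. Finally choose $T_1,T_2$ dual to $W_1,W_2$, as above. Then

$$P_1=\partial_1+\mu\partial_3^k,\qquad P_2=\partial_2.$$

Lemmas 2 and 3 complete the proof. □

**COROLLARY 1.** *If Assumptions 1 through 4 hold and $\operatorname{rank}M\ge2$, then $\delta_0$ is admissible if and only if the plane condition holds.*

**PROOF.** Combine Theorems 1 and 2. □

For losses based on a norm, the rank hypothesis is nearly always satisfied.

**LEMMA 4.** *Let Assumption 1 hold, and let $L(x)=\ell(\|x\|)$, where $\|\cdot\|$ is a norm and $\ell'>0$ almost everywhere. Suppose that the norm is strictly convex, or that $f>0$ near the origin. Then $\operatorname{rank}M\ge2$.*

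**PROOF.** Otherwise $M=vu^t$ for some $v$ and some $u$ with $\|u\|=1$. By the Hahn–Banach theorem, there is a vector $\varphi$ with $\varphi\cdot u=1$ and $|\varphi\cdot x|\le\|x\|$ for all $x$. Then

$$E[G\cdot\{X-(\varphi\cdot X)u\}]=\operatorname{tr}M-u^tM\varphi=0.$$

The gradient $n(x)$ of the norm satisfies $n(x)\cdot x=\|x\|$ and $|n(x)\cdot u|\le1$. So the variable inside the expectation is almost surely at least

$$\ell'(\|X\|)\,(\|X\|-|\varphi\cdot X|)\ge0.$$

It follows that $\|X\|=|\varphi\cdot X|$ almost surely. For a strictly convex norm, this confines $X$ to a line, which is impossible. For any norm, the equality fails on a nonempty open cone, which has positive probability if $f>0$ near the origin. □

## 3. Applications.

All losses in this section are regular. The following lemma turns a property of $L$ on one plane into a density satisfying (1.2). For $\chi\in C_c^\infty(R^2)$ with $\chi>-1$, write

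$$g_\chi(y)=e^{-|y|^2/2}(1+\chi(y)).$$

**LEMMA 5.** *Let $L$ be regular, and let $\Pi=\{x_0+Ay:y\in R^2\}$, where $A$ is a $p\times2$ matrix of rank 2. Suppose that*

(i) *$L$ is differentiable at almost every point of each translate of $\Pi$;*

(ii) *no $v\ne0$ has $v\cdot\nabla L(x_0+Ay)=0$ for almost all $y$;*

(iii) *$\int\nabla L(x_0+Ay)g_\chi(y)\,dy=0$ for some $\chi$.*

*Then there is $f\in\mathscr F$ for which $\delta_0$ is the unique best invariant estimator and is admissible.*

*Suppose also that $L(x)=\sum\rho(x_i)$, that no row of $A$ is zero, and that $\chi$ is sufficiently small in the $C^2$ norm. Then $f$ can be taken to be infinitely differentiable and log-concave. If moreover $\rho$ is even, $x_0=0$ and $\chi=0$, then $f$ can be taken to be even.*

**PROOF.** Let $U$ be the range of $A$. By (ii), the map $u\mapsto\int\nabla L(x_0+Ay)u(y)g_\chi(y)\,dy$ takes $C_c^\infty(R^2)$ onto $R^p$. So there is a smooth, compactly supported $\psi:R^2\to R^p$ such that $\Gamma(0)=I$, where, for $z\in U^\perp$,

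$$\Gamma(z)=\int\nabla L(x_0+Ay+z)\psi(y)^tg_\chi(y)\,dy,\qquad m(z)=\int\nabla L(x_0+Ay+z)g_\chi(y)\,dy.$$

The gradient of a convex function is continuous on the set where it exists. By (i) and dominated convergence, $\Gamma$ and $m$ are therefore continuous. By (iii), $m(0)=0$. Hence

$$\lambda(z)=-\Gamma(z)^{-1}m(z)$$

is defined and continuous near zero, and $\lambda(0)=0$.

Fix $r>0$. Let $h(z)=\exp\{-|z|^2/2-(r^2-|z|^2)^{-1}\}$ for $|z|<r$, and $h(z)=0$ otherwise. Take $\varepsilon$ so small that $\Gamma(z)$ is invertible and $|\psi(y)\cdot\lambda(z)|\le\frac12$ whenever $|z|\le\varepsilon r$. With $C$ a normalizing constant, define

$$f(x_0+Ay+z)=C\,h(z/\varepsilon)\,g_\chi(y)\,\{1+\psi(y)\cdot\lambda(z)\}. \tag{3.1}$$

Then $f\in\mathscr F$. Since $m(z)+\Gamma(z)\lambda(z)=0$, the plane condition holds. In particular $EG=0$.

The set $\{f>0\}$ is convex. If $v\cdot\nabla L$ vanished almost everywhere on it, then $v^t\Gamma(z)=0$ for almost all small $z$, so $v=0$. Lemma 1 now gives Assumptions 1 through 4, and Theorem 1 proves the first assertion.

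For the second assertion, let $a_i^t$ be the $i$th row of $A$. Each entry in row $i$ of $m$ or $\Gamma$ has the form

$$\int\rho'(x_{0i}+a_i\cdot y+z_i)u(y)\,dy=\int\rho'(x_{0i}+a_i\cdot y)\,u(y-z_ia_i/|a_i|^2)\,dy,$$

with $u$ a Schwartz function. So $\lambda$ and $f$ are infinitely differentiable.

For small $\chi$, the Hessian of $\log\{g_\chi(y)h(z/\varepsilon)\}$ in $(y,z)$ is at most $-\operatorname{diag}(\frac12I,\varepsilon^{-2}I)$. The Hessian of $\log\{1+\psi(y)\cdot\lambda(z)\}$ has $yy$ block $O(\varepsilon)$ and other blocks $O(1)$, uniformly for $|z|<\varepsilon r$. The sum is negative definite for small $\varepsilon$, so $f$ is log-concave.

In the even case, replacing $\psi$ by its odd part does not change $\Gamma(0)$. Then $\Gamma$ is even, $m$ and $\lambda$ are odd, and $f$ is even. □

### A. *Applications to losses based on a norm.*

In this part $L(x)=\ell(\|x\|)$, where $\ell\ge0$ is convex, strictly increasing and polynomially bounded on $[0,\infty)$. Such a loss is regular.

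**THEOREM 3.** *Suppose in addition that $L$ is strictly convex and differentiable. Then the Stein phenomenon is distribution free if and only if, for every plane $\Pi$, there is $v\ne0$ such that*

$$\|x+\tau v\|\ge\|x\|\qquad\text{for all }x\in\Pi,\ \tau\ge0. \tag{3.2}$$

**PROOF.** By convexity, (3.2) is equivalent to $v\cdot\nabla L\ge0$ on $\Pi$.

Suppose every plane has such a $v$. Let $f\in\mathscr F$, translated so that the best invariant estimator is $\delta_0$. Strict convexity of $L$ makes the norm strictly convex. By Lemmas 1 and 4 and Theorem 2, it is enough to rule out the plane condition.

If (1.2) held for some $U$, the integral of $f\nabla L$ would vanish over almost every translate of $U$. By continuity it would vanish over every translate. Choose $x_1$ with $f(x_1)>0$, and let $v$ satisfy (3.2) for $x_1+U$. By strict convexity, $v\cdot\nabla L>0$ on $x_1+\tau v+U$ for each $\tau>0$. For small $\tau$ we have $f(x_1+\tau v)>0$. The integral of $f\,v\cdot\nabla L$ over that plane is then positive, a contradiction.

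Conversely, suppose the plane $\Pi=\{x_0+Ay\}$ has no such $v$. Then, for each $v\ne0$, the function $v\cdot\nabla L$ is negative on an open subset of $\Pi$. Conditions (i) and (ii) of Lemma 5 clearly hold. The vectors

$$\int\nabla L(x_0+Ay)e^{-|y|^2/2}\chi(y)\,dy,\qquad0\le\chi\in C_c^\infty(R^2),$$

form a convex cone contained in no closed half space. This cone is therefore all of $R^p$, and so some $\chi\ge0$ satisfies (iii). Apply Lemma 5. □

In three dimensions neither smoothness nor strict convexity is needed. Two classical facts will be used.

- A real normed space of dimension at least 3, in which every two-dimensional subspace is the range of a linear projection of norm one, is Euclidean (Kakutani (1939)).
- The points at which a convex function on $R^3$ is not differentiable form a set of $\sigma$-finite two-dimensional Hausdorff measure (Anderson and Klee (1952)).

**THEOREM 4.** *Let $p=3$, let $\|\cdot\|$ be any norm, and let $L=\ell(\|\cdot\|)$ with $\ell$ as above. The Stein phenomenon is distribution free if and only if $\|x\|^2=x^tQx$ for some positive definite $Q$.*

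**PROOF.** If $\|x\|^2=x^tQx$, then

$$M=Q\,E[\ell'(\|X\|)\,\|X\|^{-1}XX^t].$$

This is nonsingular for every $f\in\mathscr F$, so Lemma 1 and Theorem 2 apply.

Suppose the norm is not Euclidean. By Kakutani's theorem, some two-dimensional subspace is not the range of a projection of norm one. Such subspaces form an open set, because the projections of norm one and rank two form a compact set.

Distinct planes intersect in sets of area zero. By the second fact above, only countably many planes can meet the nondifferentiability set of $L$ in positive area. We can therefore choose $U$ in the open set and parallel to none of these planes. Then (i) of Lemma 5 holds with $\Pi=U$ and $x_0=0$. Since $\nabla L$ is odd, (iii) holds with $\chi=0$.

If (ii) failed for some $v\ne0$, convexity would give $\|x+\tau v\|\ge\|x\|$ for all real $\tau$ and almost all $x\in U$, and hence for all $x\in U$. This forces $v\notin U$, and says that the projection on $U$ along $v$ has norm one. That contradicts the choice of $U$. So Lemma 5 applies. □

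### B. *Applications to sums of coordinate losses.*

**THEOREM 5.** *Let $\rho\ge0$ be a convex, polynomially bounded function on the line that tends to infinity in both directions and is not a polynomial. Let $L(x)=\sum\rho(x_i)$. For every $p\ge3$ there is an infinitely differentiable log-concave $f\in\mathscr F$ for which $\delta_0$ is the unique best invariant estimator and is admissible. If $\rho$ is even, $f$ can be taken to be even.*

**PROOF.** Let $A$ have as rows $p$ pairwise nonparallel unit vectors $a_i\in R^2$. Let $s_0$ minimize $\int\rho(s+\tau)e^{-\tau^2/2}\,d\tau$ over $s$, taking $s_0=0$ if $\rho$ is even. Put $x_0=(s_0,\dots,s_0)^t$. Condition (i) of Lemma 5 holds because $\rho$ is differentiable off a countable set. Condition (iii) holds with $\chi=0$.

For (ii) we use a standard argument for ridge functions; compare Diaconis and Shahshahani (1984). Suppose that $\sum_jv_j\rho'(s_0+a_j\cdot y)=0$ almost everywhere, with some $v_i\ne0$. For each $j\ne i$, differentiate once, in the sense of distributions, along a direction perpendicular to $a_j$. This removes every term but the $i$th, and leaves a nonzero multiple of $\rho^{(p)}(s_0+a_i\cdot y)$. Hence $\rho^{(p)}=0$ and $\rho$ is a polynomial, contrary to hypothesis. Lemma 5 gives the result. □

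**THEOREM 6.** *Let $L(x)=\sum_{i=1}^p|x_i|^q$, with $1\le q<\infty$ and $p\ge3$. The Stein phenomenon is distribution free if and only if*

$$q\text{ is an even integer}\qquad\text{and}\qquad p\ge q(q+1)/2. \tag{3.3}$$

*If (3.3) fails, there is an infinitely differentiable log-concave $f\in\mathscr F$ for which $\delta_0$ is the unique best invariant estimator and is admissible.*

**PROOF.** If $q$ is not an even integer, apply Theorem 5. Let $q$ be even, and put $d=q-1$. The space $\mathscr P$ of polynomials of degree at most $d$ on $R^2$ has dimension $N=q(q+1)/2$. On any plane, the $p$ components $qx_i^d$ of $\nabla L$ are elements of $\mathscr P$.

Suppose $p\ge N$. These components are either linearly dependent or form a basis of $\mathscr P$. So for some $v\ne0$, the function $v\cdot\nabla L$ is identically 0 or identically 1 on the plane. In both cases (3.2) holds, and Theorem 3 shows that the phenomenon is distribution free.

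Now suppose $p<N$. For $a\in R^2$ and real $s$, put

$$F(a,s)=\int(a\cdot y+s)^dg_\chi(y)\,dy.$$

This is a form of degree $d$ in three variables. Up to multinomial factors, its coefficients are the $N$ moments of $g_\chi$ of order at most $d$. The monomials are linearly independent, so the affine map $\chi\mapsto F$ takes some finite-dimensional subspace of $C_c^\infty$ onto the space of all such forms.

Products of forms of degrees $e$ and $d-e$, $0<e<d$, depend on

$$\binom{e+2}2+\binom{d-e+2}2-1=N-e(d-e)<N$$

parameters. The reducible forms thus have measure zero. We can therefore choose $\chi$, arbitrarily small in $C^2$, so that $F$ is irreducible over the reals.

Since $d$ is odd, $F(a,\cdot)$ is strictly increasing and has a unique real zero $s(a)$. Let $\mathscr V\subset\mathscr P$ be the span of the polynomials

$$y\mapsto(a\cdot y+s(a))^d,\qquad a\in R^2. \tag{3.4}$$

We claim that $\dim\mathscr V\ge N-1$. For a linear functional $\nu$ on $\mathscr P$, define the form

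$$F_\nu(a,s)=\nu\big((a\cdot y+s)^d\big).$$

Its coefficients determine $\nu$. If $\nu$ annihilates $\mathscr V$, then $F_\nu(a,s(a))=0$ for all $a$.

Suppose $F$ did not divide such an $F_\nu$. By Gauss's lemma, the two forms would be relatively prime as polynomials in $s$ over the field of rational functions of $a$. Clearing denominators in Bézout's identity would give polynomials with

$$Q_1(a,s)F(a,s)+Q_2(a,s)F_\nu(a,s)=Q_3(a),\qquad Q_3\not\equiv0.$$

Setting $s=s(a)$ gives $Q_3\equiv0$, a contradiction. So $F_\nu$ is a constant multiple of $F$. The annihilator of $\mathscr V$ therefore has dimension at most one, which proves the claim.

As $p\le N-1$, there are $a_1,\dots,a_p$ for which the polynomials (3.4) are linearly independent. Since $s(\tau a)=\tau s(a)$ for real $\tau$, the $a_i$ are nonzero and pairwise nonparallel. Let $A$ have rows $a_i^t$, and put $x_0=(s(a_1),\dots,s(a_p))^t$. Condition (i) of Lemma 5 is trivial, (ii) is the independence just obtained, and (iii) says that $F(a_i,s(a_i))=0$ for each $i$. Lemma 5 completes the proof. □

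The loss $\sum x_i^4$ is among those that Berger (1976a) examined numerically for three-dimensional normal observations. By Theorem 6, the Stein phenomenon for this loss becomes distribution free only in dimension ten.

The densities in Theorems 5 and 6 can be made nearly normal. In (3.1), take $\chi$ small, $r$ large, and then $\varepsilon$ small. Then $f$ is within any prescribed total variation distance of a nonsingular normal density, whose covariance matrix is in general badly conditioned.

Finally, in any fixed dimension the norms for which the phenomenon is distribution free are exceptional. Let $\mathscr N$ be the set of strictly convex norms on $R^p$ that are differentiable away from zero. Give it the topology of uniform convergence on the Euclidean unit sphere.

**COROLLARY 2.** *Let $p\ge3$ and $L(x)=\|x\|^2$. The norms for which the Stein phenomenon is not distribution free form an open dense subset of $\mathscr N$.*

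**PROOF.** Theorem 3 applies to every norm in $\mathscr N$. Its condition is preserved under limits of norms, as one sees by taking $|v|=1$ and passing to a convergent subsequence. This proves openness.

For density, let $\|x\|_3=(\sum|x_i|^3)^{1/3}$ and consider

$$L_\varepsilon(x)=\|x\|^2+\varepsilon\|x\|_3^2.$$

For $\varepsilon>0$ this is the square of a norm in $\mathscr N$. The gradient of $\|x\|_3^2$ is a positive multiple of that of $\sum|x_i|^3$. By the proof of Theorem 5, there are therefore points $x^1,\dots,x^p$ in a two-dimensional subspace $U$ at which these gradients are linearly independent.

So $\det[\nabla L_\varepsilon(x^1),\dots,\nabla L_\varepsilon(x^p)]$ is a nonzero polynomial in $\varepsilon$, and it does not vanish for small $\varepsilon>0$. If $v\cdot\nabla L_\varepsilon\ge0$ on $U$, then oddness gives $v\cdot\nabla L_\varepsilon=0$ on $U$, and hence $v=0$. Thus the condition of Theorem 3 fails for all small $\varepsilon>0$. □
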